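# Polynomial-time estimation of an ill-conditioned covariance matrix whose Cholesky factor is banded in an unknown order

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the covariance matrix $\Sigma$ of a $p$-variate normal distribution whose modified Cholesky factor is $k$-banded for some unknown ordering of the variables. More generally, $\Sigma^{-1}$ (or $\Sigma$) may have any unknown graph of treewidth at most $k$. We construct an estimator that runs in polynomial time in exact arithmetic, with a degree independent of $k$. Its Kullback–Leibler risk is at most of order $pk^2/n$ times a fixed power of $\log(p\kappa)$, where $\kappa$ is the largest variance inflation factor. This holds once the sample size $n$ exceeds $pk$ times such a power. No sign condition, incoherence condition or lower bound on the nonzero entries is needed. In this range the minimax risk is at least of order $pk/n$, even if the ordering is known. The main tool is an approximation algorithm for splitting an arbitrary normal vector into two large parts with little mutual information. It uses ridge penalties to pass continuously between the Cholesky decompositions of different orderings.

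keywords: covariance estimation, modified Cholesky decomposition, unknown ordering, treewidth, ridge regression, Kullback–Leibler risk.

## 1 Introduction

This paper aims to obtain the statistical benefit of a banded Cholesky factor without knowing the ordering of the variables. We observe $n$ independent vectors from $N_p(0,\Sigma)$, with $\Sigma$ positive definite, and use the loss

$$KL(\Sigma,\hat\Sigma)=\operatorname{tr}(\Sigma\hat\Sigma^{-1})-\log|\Sigma\hat\Sigma^{-1}|-p .$$

The sample covariance matrix needs $n$ of order $p^2$ to make this loss small.

Pourahmadi (1999) turned covariance estimation into a sequence of regressions, each of one variable on its predecessors. Huang *et al.* (2006) penalized these regressions. Chanohara, Nakagawa and Wakaki fitted them by ridge regression and found the penalties that minimize the $n^{-2}$ term of the risk. The leading term remains $p(p+1)/(2n)$. If each regression involves only the $k$ nearest predecessors, the much smaller risk $O(pk/n)$ is attainable whatever the eigenvalues of $\Sigma$ are (Verzelen, 2010). However, this requires the correct ordering. Wagaman and Levina (2009) proposed a way to search for one, and the difficulty is also discussed by Chandrasekaran and Jordan (2013) and Bien (2019).

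For an unknown ordering or graph, the guarantees that we know are of three kinds.

* Convex methods such as that of Rothman *et al.* (2008) run in polynomial time, but their error bounds depend polynomially on the extreme eigenvalues. This is already a serious loss for a random walk.
* Searches over separators or neighbourhoods (Narasimhan and Bilmes, 2004; Misra *et al.*, 2020) take time $p^{O(k)}$, where $k$ is the treewidth or the degree.
* Efficient methods without eigenvalue bounds exist for trees (Chow and Liu, 1968) and for attractive or walk-summable models (Kelner *et al.*, 2020).

The closest work is that of Kelner *et al.* (2021). They solve sparse regression for ill-conditioned designs of small treewidth, using a preconditioner built from the graph of the design, which must be known.

We show that the graph need not be known. Let $M$ be $\Sigma^{-1}$ or $\Sigma$. Suppose that $M$ has $s$ nonzero entries and that its graph has treewidth at most $k$, so that $s\le(2k+1)p$. Put

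$$\kappa=\max_j\ \Sigma_{jj}(\Sigma^{-1})_{jj},\qquad \Lambda=\log(ep\kappa),\qquad \ell=\log(p\Lambda). \tag{1.1}$$

Theorem 4.1 gives a polynomial-time estimator, which uses none of $k,s,\kappa$, such that

$$E\,[KL(\Sigma,\hat\Sigma)]\le C\,\frac{sk\,\Lambda^2\ell^7}{n}\qquad\text{whenever } n\ge Cs\Lambda\ell^7 .$$

Thus $p^{1+o(1)}$ observations make the risk small whenever $k$ and $\log\kappa$ are $p^{o(1)}$. The result does not cover $p>n$.

The proof rests on Theorem 3.1, which holds for every positive definite matrix. It finds a nearly balanced split of the variables whose mutual information is at most a polylogarithmic factor (in $p$ and $\kappa$) times one plus that of the best balanced split. Mutual information is a symmetric submodular function. For general functions of this kind given by a value oracle, no factor better than order $\sqrt{p/\log p}$ is possible in polynomial time (Svitkina and Fleischer, 2011). The normal case is easier because of an exact identity for ridge penalties (Lemma 3.3).

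Section 2 fixes the notation. Section 3 treats the splitting problem, and Section 4 the estimator. Section 5 discusses what remains open. The lemmas are proved in the Appendix.

## 2 The modified Cholesky decomposition and the ordering

Throughout, $p\ge2$, and $c,C$ are positive absolute constants that may change from line to line. We write $\preceq$ for the positive semidefinite order, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. In running times we treat arithmetic, elementary functions, spectral decompositions and convex quadratic programs of polynomial size as exact polynomial-time operations.

### 2.1 Banded factors and treewidth

For a given ordering, write $y_j=\sum_{i<j}\phi_{ji}y_i+\varepsilon_j$ with uncorrelated residuals of variances $\sigma_j^2$. Then

$$\Sigma^{-1}=T'D^{-2}T,$$

where $T$ is unit lower triangular with entries $-\phi_{ji}$ and $D^2=\operatorname{diag}(\sigma_j^2)$. If $\phi_{ji}=0$ for $j-i>k$, then $\Sigma^{-1}$ is $k$-banded.

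The graph of a symmetric matrix $M$ joins $i\ne j$ when $M_{ij}\ne0$. If $M$ is $k$-banded after some permutation, its graph has treewidth at most $k$. We need only two standard properties of a graph of treewidth at most $k$ (see Bodlaender, 1998).

1. It has at most $kp$ edges.
2. From every induced subgraph with $m$ vertices, one can delete at most $k+1$ vertices so that each remaining component has at most $m/2$ vertices.

Estimating the graph from partial correlations is not enough. Let $y_2,y_3$ be standard normal with correlation $1/2$. Let $y_1=y_2+\eta e_1$ and $y_4=y_3+\eta e_2$, with independent standard normal noise. The graph is a path, and the partial correlation on its middle edge is of order $\eta^2$. Yet every estimate that treats $\{1,2\}$ and $\{3,4\}$ as independent has loss at least $\log(4/3)$. Our estimator therefore makes no attempt to recover the graph.

### 2.2 The information of a split

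Let $\Theta$ be an $m\times m$ positive definite matrix, and let $\Theta_A$ be its principal submatrix on $A$. Define

$$\mathcal I_\Theta(A)=\log|\Theta_A|+\log|\Theta_{A^c}|-\log|\Theta|=-\sum_i\log(1-\rho_i^2).$$

Here $\rho_1\ge\rho_2\ge\cdots$ are the canonical correlations, that is, the singular values of $\Theta_A^{-1/2}\Theta_{A,A^c}\Theta_{A^c}^{-1/2}$. This quantity is twice the mutual information between the two parts of a $N_m(0,\Theta)$ vector. For $m\ge2$, put

$$\mathcal I_*(\Theta)=\min\{\mathcal I_\Theta(A):\ m/3\le|A|\le2m/3\},\qquad \kappa(\Theta)=\max_i\Theta_{ii}(\Theta^{-1})_{ii}.$$

Rescaling the variables changes none of these quantities. Moreover, $\kappa(\Theta^{-1})=\kappa(\Theta)$ and $\kappa(\Theta_A)\le\kappa(\Theta)$. If $\Theta$ has unit diagonal, its eigenvalues lie in $[1/(m\kappa(\Theta)),m]$. Since $1-\rho_1^2\ge\lambda_{\min}/\lambda_{\max}$, we always have

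$$-\log(1-\rho_i^2)\le\log\{m^2\kappa(\Theta)\}. \tag{2.1}$$

## 3 Splitting the variables by ridge penalties

In this section $\Theta$ is an arbitrary $m\times m$ positive definite matrix with $m\ge2$, rescaled to have unit diagonal.

### 3.1 The ridge weights

For $x\in\mathbb R^m$, let $X=\operatorname{diag}(x)$ and

$$\Theta_x=e^{X/2}\Theta e^{X/2},\qquad Q(x)=(I+\Theta_x)^{-1}=e^{-X/2}(\Theta+e^{-X})^{-1}e^{-X/2}.$$

Thus $Q(x)$ is a normalized form of the inverse that occurs in generalized ridge regression (Hoerl and Kennard, 1970), with penalty $e^{-x_i}$ on the $i$-th coefficient. We integrate over the common size of the penalties and define

$$w_{ij}(x)=\int_{-\infty}^{\infty}Q_{ij}(x+u\mathbf 1)^2\,du\qquad(i\ne j).$$

The integrand is familiar as minus the covariance between two sites of a determinantal process (Lyons, 2003). Each $x$ gives a weighted graph on the variables. The first lemma says that no cut of any of these graphs overstates the information.

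**Lemma 3.1.** *For every $x$ and $A$,*

$$\sum_{i\in A,\ j\notin A}w_{ij}(x)\le\tfrac12\,\mathcal I_\Theta(A).$$

*In particular, $w_{ij}(x)\le\frac12\log\kappa(\Theta)$.*

**Lemma 3.2.** *For every $x$ and $i\neq j$, $\ w_{ij}(x)\le2\kappa(\Theta)^{1/2}e^{-|x_i-x_j|/2}$.*

A single graph may understate the information badly. However, the graphs along a line of penalties recover it exactly.

**Lemma 3.3.** *For $x\in[0,1]^m$, let $A_a=\{i:x_i>a\}$. Then*

$$\int_0^1\mathcal I_\Theta(A_a)\,da=\int_{-\infty}^{\infty}\sum_{i<j}w_{ij}(tx)\,(x_i-x_j)^2\,dt. \tag{3.1}$$

The proof follows the vector with entries $(\log\Theta_{tx})_{ii}-tx_i$. Suppose the $x_i$ are distinct. As $t\to\infty$, these entries tend to the log residual variances of the modified Cholesky decomposition in which the variables are sorted by decreasing $x_i$. As $t\to-\infty$, they tend to those of the reverse ordering. In between, log residual variance moves among the variables along the edges of $w(tx)$.

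### 3.2 How to select the split

We use the spreading-metric relaxation of balanced cuts (Leighton and Rao, 1999; Even *et al.*, 1999). Let $\mathcal D$ be the polytope of pseudometrics $d$ on $\{1,\dots,m\}$ such that $d_{ij}\le1$ and $\sum_jd_{ij}\ge m/3$ for every $i$. We regard $d$ as a vector indexed by the pairs $i<j$. The next lemma is the usual ball-growing argument.

**Lemma 3.4.** *Given $d\in\mathcal D$, one can find in polynomial time a vector $x\in[0,1]^m$ with at least $m/10$ zeros and at least $m/10$ ones, such that $|x_i-x_j|\le C(\log m)\,d_{ij}$.*

**Theorem 3.1.** *Let $b=\log\kappa(\Theta)+4\log m$. A deterministic algorithm, with running time polynomial in $m$ and $b$, returns a set $A$ with $m/10\le|A|\le9m/10$ and*

$$\mathcal I_\Theta(A)\le C\,b\,\log m\,\log(mb)\,\{\mathcal I_*(\Theta)+1\}.$$

*Proof.* We first attach a weighted graph $v$ to each $d\in\mathcal D$. Take $x$ from Lemma 3.4 and set $t_0=m^2b^3$. Define

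$$v_{ij}=\frac1Z\int_{-t_0}^{t_0}w_{ij}(tx)\min\Big(1,\frac b{|t|}\Big)dt,\qquad Z=\int_{-t_0}^{t_0}\min\Big(1,\frac b{|t|}\Big)dt\le Cb\log(mb).$$

Write $z_{ij}=|x_i-x_j|\le1$, and divide the right side of (3.1) into three parts.

* On $|t|z_{ij}>b$, Lemma 3.2 bounds the contribution of each pair by $8\kappa(\Theta)^{1/2}e^{-b/2}=8/m^2$. The total is at most $4$.
* On $|t|z_{ij}\le b$ and $|t|>t_0$, we have $w_{ij}\le b/2$ and $z_{ij}^2\le b^2/t^2$. The total is at most $m^2b^3/(2t_0)\le1$.
* On the rest, $z_{ij}^2\le C(\log m)\,d_{ij}\min(1,b/|t|)$.

Therefore

$$\min_{0\le a<1}\mathcal I_\Theta(A_a)\le5+CZ(\log m)\,\langle v,d\rangle. \tag{3.2}$$

All the sets $A_a$ with $0\le a<1$ have size between $m/10$ and $9m/10$.

Let $d^*$ equal one on the pairs separated by a set attaining $\mathcal I_*(\Theta)$, and zero on the other pairs. Then $d^*\in\mathcal D$. Since $v$ is an average of ridge weights, Lemma 3.1 gives

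$$\langle v,d^*\rangle\le\mathcal I_*(\Theta)/2, \tag{3.3}$$

whichever $d$ was used to construct $v$.

We can compute in polynomial time a vector $\tilde v$ with $\|\tilde v-v\|_1\le1$. Indeed, $Q_{ij}(tx+u\mathbf 1)^2$ is $2$-Lipschitz in each of $t$ and $u$ by (A.1). For $|t|\le t_0$, it is at most $\kappa(\Theta)e^{t_0-|u|}$ by (A.2). So a Riemann sum of polynomial size suffices. Note that $\|\tilde v\|_2\le mb/2+1\le mb$.

Now start from the metric $d^{(1)}$ with all distances equal to one. For $r=1,\dots,R=\lceil m^4b^2\rceil$, construct $\tilde v^{(r)}$ from $d^{(r)}$. Let $d^{(r+1)}$ be the Euclidean projection of $d^{(r)}-\gamma\tilde v^{(r)}$ onto $\mathcal D$, where $\gamma=(mb)^{-2}$. Return the best of the sets $A_a$ met in all rounds.

Projection does not increase the distance to $d^*$, so

$$2\gamma\langle\tilde v^{(r)},d^{(r)}-d^*\rangle\le\|d^{(r)}-d^*\|_2^2-\|d^{(r+1)}-d^*\|_2^2+\gamma^2m^2b^2 .$$

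Summing over $r$ gives

$$\frac1R\sum_r\langle\tilde v^{(r)},d^{(r)}-d^*\rangle\le\frac{m^2}{2\gamma R}+\frac{\gamma m^2b^2}2\le1 .$$

By (3.3), some round has $\langle v^{(r)},d^{(r)}\rangle\le\mathcal I_*(\Theta)/2+3$. Apply (3.2) to that round. □

The iteration is online gradient descent (Zinkevich, 2003). The principle of either rounding a point or producing an inequality that it violates is known from Carr *et al.* (2000). Here the ridge weights supply those inequalities.

## 4 The estimator

### 4.1 Definition

The user specifies whether $M=\Sigma^{-1}$ or $M=\Sigma$. Let $J=\lceil\log_2p\rceil$. Take $J+1$ disjoint batches of size $N=\lfloor n/(J+1)\rfloor$, which we assume exceeds $p$. Let $S_0,\dots,S_J$ be their sample covariance matrices, and put

$$\tilde M_j=(1-p/N)\,S_j^{-1}\ \text{ if }M=\Sigma^{-1},\qquad \tilde M_j=S_j\ \text{ if }M=\Sigma .$$

The first batch defines a convex set of symmetric matrices and a norm:

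$$\mathcal C=\{B:\ \tilde M_0/2\preceq B\preceq2\tilde M_0\},\qquad \|B\|_0=\|\tilde M_0^{-1/2}B\tilde M_0^{-1/2}\|_F .$$

Let $h=\lceil\log p/\log(10/9)\rceil$ and $\Theta^{(0)}=\tilde M_0$. For $j=1,\dots,J$, we obtain $\Theta^{(j)}$ from $\Theta=\Theta^{(j-1)}$ in four steps.

*Step 1 (tree).* Start from $\{1,\dots,p\}$. Split each set $U$ with $|U|\ge2$ into $A$ and $U\setminus A$ by applying Theorem 3.1 to $\Theta_U$. This gives a binary tree with fewer than $2p$ nodes and depth at most $h$.

*Step 2 (directions).* For a leaf $U=\{i\}$, let $F_U=e_i/\sqrt{\Theta_{ii}}$. For an internal node, simultaneous diagonalization gives vectors $f_i$, supported on $U$ and orthonormal for the inner product $f'\Theta g$, such that

$$\Theta_U^{-1}=\sum_if_if_i',\qquad \Theta_A^{-1}\oplus\Theta_{U\setminus A}^{-1}=\sum_i\mu_if_if_i'. \tag{4.1}$$

Let $F_U$ have as columns the $f_i$ with $\mu_i<1-1/h$, padded with zeros to length $p$. Let $r_U$ be the number of columns of $F_U$, and let $F$ consist of all the $F_U$ side by side.

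*Step 3 (shrinkage).* For every ordered pair of nodes $(U,V)$, take $F_U'\tilde M_jF_V$ and replace each singular value $\sigma$ by $(\sigma-\tau_{UV})_+$, where

$$\tau_{UV}=40\sqrt{(r_U+r_V+6\log p)/N}.$$

These blocks form a symmetric matrix $\hat G$, which estimates $G=F'MF$.

*Step 4 (reconstruction).* Put $B=(FF')^{-1}F\hat GF'(FF')^{-1}$. Let $\Theta^{(j)}$ be the projection of $B$ onto $\mathcal C$ in the norm $\|\cdot\|_0$. It is obtained by clipping the eigenvalues of $\tilde M_0^{-1/2}B\tilde M_0^{-1/2}$ to $[1/2,2]$.

Finally, $\hat\Sigma=(\Theta^{(J)})^{-1}$ if $M=\Sigma^{-1}$, and $\hat\Sigma=\Theta^{(J)}$ if $M=\Sigma$.

The matrix $F$ plays the part of the sparse preconditioner of Kelner *et al.* (2021). Our tree, however, may cut many edges of the graph. It only has to cut little information.

### 4.2 The risk

The first lemma is a standard Wishart bound. For a subspace $\mathcal E\subset\mathbb R^p$, let

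$$\delta_j(\mathcal E)=\sup_{0\ne f\in\mathcal E}\frac{|f'(\tilde M_j-M)f|}{f'Mf}.$$

**Lemma 4.1.** *Let $N\ge100p$, and let $\mathcal E$ be a fixed subspace of dimension at most $r$. For $0\le z\le N/100$,*

$$P\Big\{\delta_j(\mathcal E)>10\sqrt{(r+z)/N}\Big\}\le2e^{-z}.$$

The next lemma shows that Step 4 is well defined and stable, however ill-conditioned $\Theta$ is.

**Lemma 4.2.** *In Step 2, $\Theta^{-1}\preceq4FF'$. At every internal node, $r_U\le h^2\,\mathcal I_{\Theta_U}(A)$.*

From now on, $M$ has $s$ nonzero entries, counting the diagonal, and its graph has treewidth at most $k$, where $k\ge1$. Let $\mathcal G$ be the event $\delta_0(\mathbb R^p)\le1/2$. On $\mathcal G$ we have $M\in\mathcal C$, so every $\Theta\in\mathcal C$ satisfies

$$M/4\preceq\Theta\preceq4M,\qquad \kappa(\Theta)\le16\kappa. \tag{4.2}$$

An accurate estimate admits good splits.

**Lemma 4.3.** *On $\mathcal G$, for every $\Theta\in\mathcal C$ and every $U$ with $|U|\ge2$,*

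$$\mathcal I_*(\Theta_U)\le C\big(k\Lambda+\|\Theta-M\|_0^2\big).$$

Good splits in turn give an accurate estimate. Write $\Delta_j=\|\Theta^{(j)}-M\|_0^2$.

**Lemma 4.4.** *Let $N\ge800p$. On $\mathcal G$,*

$$E\,[\Delta_j\mid S_0,\dots,S_{j-1}]\le C\,\frac{s\Lambda\ell^6}{N}\,(k\Lambda+\Delta_{j-1}).$$

**Theorem 4.1.** *Let the observations be independent $N_p(0,\Sigma)$ vectors. Suppose that $M$ has $s$ nonzero entries and a graph of treewidth at most $k$, where $k\ge1$. Let $\Lambda$ and $\ell$ be as in (1.1). If $n\ge Cs\Lambda\ell^7$, then*

$$E\,[KL(\Sigma,\hat\Sigma)]\le C\,\frac{sk\,\Lambda^2\ell^7}{n}.$$

*The running time is bounded by a fixed polynomial in $n$, $p$ and $\log\kappa(S_0)$, and $\kappa(S_0)\le4\kappa$ with probability at least $1-2e^{-N/800}$.*

*Proof.* We have $N\ge cn/\ell$ and $s\ge p$. So the condition on $n$, with $C$ large, gives $N\ge800p$. It also makes the coefficient $\beta=Cs\Lambda\ell^6/N$ in Lemma 4.4 at most $1/2$.

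By Lemma 4.1, $P(\mathcal G^c)\le2e^{-N/800}$. The same lemma gives

$$E[\Delta_0;\mathcal G]\le4p\,E[\delta_0(\mathbb R^p)^2;\mathcal G]\le Cp^2/N .$$

Iterating Lemma 4.4 and using $2^{-J}\le1/p$, we obtain

$$E[\Delta_J;\mathcal G]\le2\beta k\Lambda+Cp/N\le Csk\Lambda^2\ell^7/n .$$

On $\mathcal G$, the eigenvalues of $\Sigma\hat\Sigma^{-1}$ lie in $[1/4,4]$ by (4.2). On this interval, $\lambda-\log\lambda-1$ is comparable to both $(\lambda-1)^2$ and $(\lambda^{-1}-1)^2$. Hence $KL(\Sigma,\hat\Sigma)\le C\Delta_J$ on $\mathcal G$, for either choice of $M$.

We always have $S_0/4\preceq\hat\Sigma\preceq4S_0$. With $W=\Sigma^{-1/2}S_0\Sigma^{-1/2}$, it follows that

$$KL(\Sigma,\hat\Sigma)\le4(\operatorname{tr}W+\operatorname{tr}W^{-1}).$$

The diagonal entries of $W$ and $W^{-1}$ are distributed as $\chi^2_N/N$ and $N/\chi^2_{N-p+1}$. So the right side has second moment at most $Cp^2$. By the Cauchy–Schwarz inequality, $\mathcal G^c$ contributes at most $Cpe^{-N/1600}\le Cp/N$ to the risk.

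Finally, the estimator calls Theorem 3.1 fewer than $pJ$ times, on matrices with $\kappa(\Theta_U)\le4\kappa(S_0)$. On $\mathcal G$ we have $\kappa(S_0)\le4\kappa$. The other steps are matrix operations of polynomial size. □

**Corollary 4.1.** *Take $M=\Sigma^{-1}$ and $0<\epsilon\le1$. The risk is at most $\epsilon$ in each of the following cases.*

1. *The Cholesky factor $T$ is $k$-banded for some ordering, with $k\ge1$, and $n\ge Cpk^2\Lambda^2\ell^7/\epsilon$.*
2. *The graph of $\Sigma^{-1}$ is planar, and $n\ge Cp^{3/2}\Lambda^2\ell^7/\epsilon$.*

The second case uses the facts that a planar graph has at most $3p$ edges and treewidth $O(\sqrt p)$ (see Bodlaender, 1998).

If the mean is unknown, apply the estimator to $n-1$ orthonormal contrasts of the observations. These are independent $N_p(0,\Sigma)$ vectors, so the results hold with $n-1$ in place of $n$.

### 4.3 A lower bound

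The following standard bound shows that the dependence on $p$ and $n$ is optimal up to logarithms.

**Proposition 4.1.** *Let $1\le k<p$ and $n\ge pk$. For every estimator there is a matrix $M$, $k$-banded in the given ordering and with eigenvalues in $[3/4,5/4]$, at which the risk is at least $cpk/n$.*

*Proof.* Let $M=I+H/(8\sqrt n)$, where $H$ is symmetric, has entries $\pm1$ for $1\le|i-j|\le k$, and is zero elsewhere. There are at least $pk/2$ free signs, and $\|H\|\le2k\le2\sqrt n$. For either choice of $M$, the eigenvalues of $\Sigma$ lie in $[3/4,4/3]$.

In an eigenbasis of an estimate with eigenvalues $\lambda_i$, the loss equals $\sum_i(a_i/\lambda_i+\log\lambda_i)$ plus a constant, with $a_i\in[3/4,4/3]$. So clipping the $\lambda_i$ to this interval does not increase the loss. After clipping, the loss is at least $c\|\hat M-M\|_F^2$, where $\hat M$ is the corresponding estimate of $M$.

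Changing one sign changes the law of the sample by a Kullback–Leibler divergence of at most $C$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives the claim. □

## 5 Discussion

In the range of Theorem 4.1, not knowing the ordering and insisting on polynomial time together cost at most a factor $k$ and logarithmic factors. The conditioning of $\Sigma$ enters only through $\log\kappa$.

The result has several limits. We do not know whether the extra factor $k$, or the dependence on $\log\kappa$, is necessary for polynomial-time estimators. The condition on $n$ excludes $p>n$, where one could still hope for a small loss per variable. The estimate is positive definite but not sparse. Finally, the polynomial in the running time has high degree, and we have made no numerical study or analysis of rounding errors.

## Appendix

### A.1 Proof of Lemma 3.1

Since $\mathcal I_{\Theta_x}=\mathcal I_\Theta$, it suffices to treat $x=0$ and a general positive definite $\Theta$. Let $B=A^c$ and $\bar\Theta=\Theta_A\oplus\Theta_B$. Put $Q=(I+e^u\Theta)^{-1}$ and $\bar Q=(I+e^u\bar\Theta)^{-1}$.

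The function $\log|I+e^u\bar\Theta|-\log|I+e^u\Theta|$ tends to $0$ as $u\to-\infty$ and to $\mathcal I_\Theta(A)$ as $u\to\infty$. Its derivative is $\operatorname{tr}(Q-\bar Q)$.

By the formula for a partitioned inverse, $\bar Q_A=Q_A-Q_{AB}Q_B^{-1}Q_{BA}$, and similarly for $\bar Q_B$. Since $Q_A\preceq I$ and $Q_B\preceq I$,

$$\operatorname{tr}(Q-\bar Q)=\operatorname{tr}(Q_{AB}Q_B^{-1}Q_{BA})+\operatorname{tr}(Q_{BA}Q_A^{-1}Q_{AB})\ge2\|Q_{AB}\|_F^2 .$$

Integrating over $u$ proves the first claim. For the second, take $A=\{i\}$, for which $\mathcal I_\Theta(A)=\log\{\Theta_{ii}(\Theta^{-1})_{ii}\}$. □

### A.2 Proof of Lemma 3.2

Put $P=I-Q(x)=\Theta_xQ(x)$, so that $0\preceq P,Q\preceq I$. For later use, differentiation gives

$$dQ=-\tfrac12\,(Q\,dX\,P+P\,dX\,Q). \tag{A.1}$$

We have $Q\preceq\Theta_x^{-1}$ and $P\preceq\Theta_x$. For $i\ne j$, it follows that $Q_{ij}^2\le Q_{ii}\le\kappa(\Theta)e^{-x_i}$ and $Q_{ij}^2=P_{ij}^2\le P_{jj}\le e^{x_j}$. Hence

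$$Q_{ij}(x+u\mathbf 1)^2\le\min\{\kappa(\Theta)e^{-x_i-u},\ e^{x_j+u}\}. \tag{A.2}$$

The integral of the right side over $u$ is $2\kappa(\Theta)^{1/2}e^{-(x_i-x_j)/2}$. By symmetry we may assume $x_i\ge x_j$. □

### A.3 Proof of Lemma 3.3

Define the smooth functions $g_i(x)=(\log\Theta_x)_{ii}-x_i$. They satisfy $\sum_ig_i(x)=\log|\Theta|$ and $g_i(x+u\mathbf 1)=g_i(x)$. For $\alpha,\lambda>0$,

$$\int_{-\infty}^\infty\Big\{\frac1{1+\alpha e^u}-\frac1{1+\lambda e^u}\Big\}du=\log\frac\lambda\alpha .$$

The spectral decomposition of $\Theta_x$ therefore gives

$$g_i(x)=\int_{-\infty}^\infty\Big\{\frac1{1+e^{x_i+u}}-Q_{ii}(x+u\mathbf 1)\Big\}du. \tag{A.3}$$

By (A.1), $\partial Q_{ii}/\partial x_j=Q_{ij}^2$ for $j\ne i$. The bound (A.2) permits differentiation under the integral, so $\partial g_i/\partial x_j=-w_{ij}$. Invariance under $x\mapsto x+u\mathbf 1$ then gives $\partial g_i/\partial x_i=\sum_{j\ne i}w_{ij}$. Consequently,

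$$\frac d{dt}\sum_ix_i\,g_i(tx)=\sum_{i<j}w_{ij}(tx)(x_i-x_j)^2. \tag{A.4}$$

We next find the limits as $t\to\pm\infty$. Fix a set $A$ and a vector $y\in\mathbb R^m$. As $z\to\infty$, the $A$-block of $Q(y+u\mathbf 1-z\mathbf 1_{A^c})$ tends to $\{I+e^u(\Theta_y)_A\}^{-1}$. The derivative in $z$ of its trace is $-\sum_{i\in A,j\notin A}Q_{ij}^2$. Thus

$$\sum_{i\in A}Q_{ii}(y+u\mathbf 1)-\operatorname{tr}\{I+e^u(\Theta_y)_A\}^{-1}=\int_0^\infty\sum_{i\in A,j\notin A}Q_{ij}(y+u\mathbf 1-z\mathbf 1_{A^c})^2\,dz .$$

Integrate over $u$, and apply (A.3) to both $\Theta$ and $\Theta_A$. This gives

$$\log|\Theta_A|-\sum_{i\in A}g_i(y)=\int_0^\infty\sum_{i\in A,j\notin A}w_{ij}(y-z\mathbf 1_{A^c})\,dz. \tag{A.5}$$

Take $A=A_a$ and $y=tx$. Since $x_i>x_j$ for $i\in A$ and $j\notin A$, Lemma 3.2 shows that the right side of (A.5) tends to zero as $t\to\infty$. Hence $\sum_{i\in A}g_i(tx)\to\log|\Theta_A|$.

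Applying the same argument to $A^c$ shows that $\sum_{i\in A}g_i(tx)\to\log|\Theta|-\log|\Theta_{A^c}|$ as $t\to-\infty$. The two limits differ by $\mathcal I_\Theta(A)$.

Finally, $\sum_ix_ig_i=\int_0^1\sum_{i\in A_a}g_i\,da$, and there are only finitely many sets $A_a$. Integrating (A.4) over $t$ proves (3.1). □

### A.4 Proof of Lemma 3.4

If a ball of radius $1/6$ has $\nu$ points, the constraint at its centre gives $m/3\le\nu/6+(m-\nu)$. So $\nu\le4m/5$.

Let $q=\lceil\log m/\log(10/9)\rceil$ and $\epsilon=1/(6q)$. Choose a point that has not been deleted, and let $B_r$ be the set of undeleted points within distance $r\epsilon$ of it. Some $r\in\{0,\dots,q-1\}$ has $|B_{r+1}|\le(10/9)|B_r|$, since otherwise $|B_q|>m$. Call $B_r$ a core, delete $B_{r+1}$, and repeat until no point remains.

The cores cover at least $9m/10$ points. Each has at most $4m/5$ points, and different cores are more than $\epsilon$ apart.

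Add cores in decreasing order of size until their union $K$ has at least $m/10$ points. Then $K$ is either a single core or has fewer than $m/5$ points. In both cases the other cores have at least $m/10$ points in total. Take $x_i=\min\{1,d(i,K)/\epsilon\}$. □

### A.5 Proof of Lemma 4.1

We may assume $r=\dim\mathcal E$. Let the columns of $H$ be a basis of $\mathcal E$ with $H'MH=I$.

If $M=\Sigma$, then $N\,H'\tilde M_jH\sim W_r(N,I)$. If $M=\Sigma^{-1}$, then $(N-p)(H'\tilde M_jH)^{-1}\sim W_r(N-p+r,I)$ (Muirhead, 1982, Theorem 3.2.11).

With probability at least $1-2e^{-z}$, the square roots of all eigenvalues of a $W_r(\nu,I)$ matrix lie within $\sqrt r+\sqrt{2z}$ of $\sqrt\nu$ (Davidson and Szarek, 2001, Theorem II.13). On this event, the square roots of the eigenvalues of $H'\tilde M_jH$, or of its inverse, lie within

$$\epsilon=\frac{2\sqrt r+\sqrt{2z}}{\sqrt{N-p}}\le2.5\sqrt{\frac{r+z}N}\le0.354$$

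of one. Hence $\delta_j(\mathcal E)\le(1-\epsilon)^{-2}-1\le4\epsilon$. □

### A.6 Proof of Lemma 4.2

By (4.1),

$$\Theta_U^{-1}\preceq F_UF_U'+(1-1/h)^{-1}\big(\Theta_A^{-1}\oplus\Theta_{U\setminus A}^{-1}\big),$$

where matrices are padded with zeros. At a leaf, $\Theta_U^{-1}=F_UF_U'$. Iterating from the root gives $\Theta^{-1}\preceq(1-1/h)^{-h}FF'\preceq4FF'$.

The $\mu_i$ that differ from one are the numbers $1\pm\rho_i$, where the $\rho_i$ are the nonzero canonical correlations of the split. So $r_U=\#\{i:\rho_i>1/h\}\le h^2\mathcal I_{\Theta_U}(A)$. □

### A.7 Proof of Lemma 4.3

Apply the separator property of Section 2.1 to the subgraph on $U$. The remaining components, together with the deleted vertices as singletons, partition $U$ into pieces of size at most $|U|/2$. Add pieces in decreasing order of size until their union $A$ has at least $|U|/3$ elements. Then $|A|\le2|U|/3$.

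Every nonzero entry of $M_{U\setminus A,A}$ lies in the row or column of a deleted vertex. So the kernel $\mathcal N$ of this block has codimension at most $k+1$ in $\mathbb R^A$.

Let the columns of $H_1$ and $H_2$ be $\Theta$-orthonormal bases of $\mathcal N$ and $\mathbb R^{U\setminus A}$, padded with zeros. Then $H_1'MH_2=0$. Hence the singular values $\bar\rho_i$ of $H_1'\Theta H_2$ satisfy

$$\sum_i\bar\rho_i^2=\|H_1'(\Theta-M)H_2\|_F^2\le\|\Theta^{-1/2}(\Theta-M)\Theta^{-1/2}\|_F^2\le4\|\Theta-M\|_0^2 .$$

If $f\in\mathcal N$ and $g\in\mathbb R^{U\setminus A}$ have unit $\Theta$-norm, then (4.2) gives

$$2-2f'\Theta g\ge\tfrac14(f-g)'M(f-g)=\tfrac14(f'Mf+g'Mg)\ge\tfrac18 .$$

Thus $\bar\rho_i\le15/16$, and $-\sum_i\log(1-\bar\rho_i^2)\le C\|\Theta-M\|_0^2$.

By the interlacing of singular values, the canonical correlations of the split satisfy $\rho_{i+k+1}\le\bar\rho_i$. By (2.1) and (4.2), each of the first $k+1$ contributes at most $\log(16p^2\kappa)\le C\Lambda$ to $\mathcal I_{\Theta_U}(A)$. □

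### A.8 Proof of Lemma 4.4

Condition on $S_0,\dots,S_{j-1}$ and assume $\mathcal G$. Then $\Theta=\Theta^{(j-1)}$ and $F$ are fixed. Theorem 3.1, Lemmas 4.2 and 4.3, and (4.2) give, for every node,

$$r_U+\log p\le C\Lambda\ell^4(k\Lambda+\Delta_{j-1}). \tag{A.6}$$

The rank of $G_{UV}=F_U'MF_V$ is at most the number of nonzero entries of $M$ in $U\times V$. Each index belongs to at most $h+1$ nodes. Therefore

$$\sum_{U,V}\operatorname{rank}G_{UV}\le s(h+1)^2. \tag{A.7}$$

Let $R_{UV}=F_U'(\tilde M_j-M)F_V$. Suppose first that $\|R_{UV}\|\le\tau_{UV}$. Then $\|\hat G_{UV}-G_{UV}\|\le2\tau_{UV}$, and Weyl's inequality gives $\operatorname{rank}\hat G_{UV}\le\operatorname{rank}G_{UV}$. So the squared Frobenius error of the block is at most $8\tau_{UV}^2\operatorname{rank}G_{UV}$.

In general, write $R_{UV}$ as its truncation at singular value $\tau_{UV}$ plus a remainder. Soft thresholding of singular values is a proximal map, so it is $1$-Lipschitz in the Frobenius norm. Hence

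$$\|\hat G_{UV}-G_{UV}\|_F^2\le16\tau_{UV}^2\operatorname{rank}G_{UV}+2p\zeta,\qquad \zeta=\max_{U,V}\,(\|R_{UV}\|-\tau_{UV})_+^2. \tag{A.8}$$

Next, $B-M=(FF')^{-1}F(\hat G-G)F'(FF')^{-1}$, and Lemma 4.2 gives $\|\Theta^{-1/2}(FF')^{-1}F\|^2\le4$. Since $M\in\mathcal C$, projection does not increase the distance to $M$. It follows that

$$\Delta_j\le\|B-M\|_0^2\le4\|\Theta^{-1/2}(B-M)\Theta^{-1/2}\|_F^2\le64\|\hat G-G\|_F^2 .$$

Also $\Delta_j\le3p$, because both $\Theta^{(j)}$ and $M$ belong to $\mathcal C$. There are fewer than $4p^2$ blocks, so (A.6)–(A.8) yield

$$\Delta_j\le C\,\frac{s\Lambda\ell^6}N\,(k\Lambda+\Delta_{j-1})+Cp^3\min(\zeta,1). \tag{A.9}$$

It remains to bound the last term. Since $F_U'\Theta F_U=I$, (4.2) gives $\|M^{1/2}F_U\|\le2$. Hence $\|R_{UV}\|\le4\delta_j(\mathcal E)$, where $\mathcal E$ is spanned by the columns of $F_U$ and $F_V$. Note that $6\log p\le N/200$. Lemma 4.1 and a union bound give

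$$P(\zeta>1600z/N)\le8p^{-4}e^{-z}\qquad(0\le z\le N/200).$$

Thus $E\min(\zeta,1)\le Cp^{-4}(N^{-1}+e^{-N/200})\le Cp^{-4}/N$. Taking expectations in (A.9) completes the proof. □
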